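\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Optimal Dimension-Free Rates for\\ Wasserstein Distributionally Robust Online Learning}
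\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning, from a stream of $T$ observations, a decision that minimizes the worst-case expected loss over a $p$-Wasserstein ball around the population distribution. For light-tailed data in $\RR^m$, Chen, Fattahi and Shafiee proved the rate $(\log(T/\tau)/T)^{\min\{1/m,\,1/(2p)\}}$ at confidence $1-\tau$. We obtain the rate $\sqrt{\log(1/\tau)/T}$, with finite variances in place of light tails and at most one subgradient step per observation. The bound requires regularity of the loss in the data only at an optimal decision, and it has no explicit dependence on the radius or on either dimension. Our algorithm also adapts to infinite variance, and a lower bound shows that its rates are minimax optimal.
\end{abstract}

\section{Introduction}

A statistical learner chooses a decision $x\in\cX\subseteq\RR^n$ and incurs the loss $\ell(x,z)$, where $z\in\cZ\subseteq\RR^m$ follows an unknown distribution $\bP^\star$. Its information consists of i.i.d.\ observations $\hat z_1,\dots,\hat z_T$. If the loss is convex and Lipschitz in $x$, one pass of stochastic subgradient descent minimizes the expected loss to accuracy $O(1/\sqrt T)$, whatever the values of $n$ and $m$ \cite{NY}.

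Wasserstein distributionally robust optimization (DRO) protects the decision against perturbations of the distribution \cite{MEK}. Fix $p\in[1,\infty)$ and $\rho>0$. Let $\W_p$ be the $p$-Wasserstein distance and $\bB^p_\rho(\bP)=\{\bQ:\W_p^p(\bQ,\bP)\le\rho\}$. The robust problem is
\begin{equation}\label{eq:dro}
F^\star:=\min_{x\in\cX}F(x),\qquad F(x):=\sup_{\bQ\in\bB^p_\rho(\bP^\star)}\EE_{z\sim\bQ}[\ell(x,z)].
\end{equation}
We fix a minimizer $x^\star$ and write $\Gap(x):=F(x)-F^\star$.

Chen, Fattahi and Shafiee \cite{CFS} solve \eqref{eq:dro} online. In round $t$, their \emph{best-response algorithm} finds a $\delta$-optimal worst-case distribution in the ball around the empirical distribution $\hat\bP_t$ and takes a projected subgradient step against it. For piecewise convex-concave losses, their Theorem~1 shows that, with probability at least $1-\tau$, the averaged decision has a gap of order at most
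\begin{equation}\label{eq:old}
\frac1T\sum_{t=1}^T\W_p(\hat\bP_t,\bP^\star)+\sqrt{\frac{\log(2T/\tau)}{T}}+\delta .
\end{equation}
The constants do not involve $\rho$, and they require regularity in $z$ only of $\ell(x^\star,\cdot)$. They do depend on $n$, and light tails are assumed when $p>1$. Even under light tails, \eqref{eq:old} gives only the rate $(\log(T/\tau)/T)^{\min\{1/m,\,1/(2p)\}}$ \cite[Corollary~1]{CFS}. We therefore ask:
\begin{quote}
\emph{Can an online learner solve \eqref{eq:dro} at the dimension-free rate of ordinary stochastic convex optimization, for every radius and without light tails?}
\end{quote}

\subsection{Summary of Contributions}

Our learner posts a price for transportation, and the adversary perturbs only the newest observation at that price. The learner then updates the decision and the price. The difficulty is that the price has no known range and its stochastic gradient has no useful uniform bound. We estimate a range from the data and use a logarithmic barrier, in whose geometry the gradient is controlled by function values.

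\begin{enumerate}[label=$\diamond$]
\item We replace the Wasserstein distances in \eqref{eq:old} by the error of a \emph{scalar} sample mean determined by $\ell(x^\star,\cdot)$ (Theorem~\ref{thm:main}). The constant is universal and there is no $\log T$ factor. Neither piecewise concavity nor light tails are needed.
\item Under the regularity conditions of \cite{CFS} and a moment of order $s\in[1,2]$, this yields the rate $(\log(3/\tau)/T)^{1-1/s}$ for every $p$ and $\rho$ (Corollary~\ref{cor:rate}). The algorithm is not given $s$, the moments or the regularity constants in $z$. We prove a matching lower bound (Theorem~\ref{thm:lower}).
\item We show that the unmodified best-response algorithm also avoids the exponent $1/m$. Under light tails, its gap is of order $\sqrt{(n+\log(1/\tau))/T}$ (Theorem~\ref{thm:br}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Online Wasserstein DRO.}
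We take the problem, the performance criterion and the aim of a radius-free bound at $x^\star$ from \cite{CFS}, which builds on the offline method of \cite{CFSoracle}. The streaming method of \cite{WS} compresses the data by clustering and is compared with an uncompressed data-driven solution.

\paragraph{Statistical Rates.}
The closest offline results are due to Lee and Raginsky \cite{LR}. They prove $O(1/\sqrt T)$ bounds on the gap of the empirical robust minimizer for bounded $\cZ$ and bounded losses. Their Theorem~2 assumes that every $\ell(x,\cdot)$ is Lipschitz and contains the factor $\rho^{1/p-1}$. Their Theorem~3 needs only one regular hypothesis, but contains the factor $1/\rho$. Both include an entropy integral, which is of order $\sqrt n$ here. The generalization bounds of \cite{AIM,Gao,LM} also depend on the complexity of the loss class. Uniform convergence cannot avoid a dependence on $n$, even without robustness \cite{Feldman}.

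\paragraph{Stochastic Gradient Methods.}
Taking stochastic gradient steps on the dual of \eqref{eq:dro} is an established idea. The multiplier is held fixed in \cite{SND}. It is learned in \cite{BMZ}, for losses of linear predictors and quadratic transportation costs. For general losses, the standard analysis is free of $n$, but pays for an a priori bound on the multiplier times a bound on its stochastic gradient. This product depends on $\rho$ and can be infinite for unbounded $\cZ$. Our price update combines regularized dual averaging \cite{Xiao}, barrier geometry and relative continuity \cite{AHR,Lu}, linearly weighted averaging \cite{LSB}, and gradient clipping \cite{NNTJ}. The calibration uses the median device of \cite{NY}.

\subsection{Notation and Outline}

The norm $\|\cdot\|$ is Euclidean, and $\Pi$ denotes Euclidean projection. Expectations and the norms $\|\cdot\|_s$ of $L^s$ refer to $\bP^\star$ unless indicated otherwise. The subexponential norm is $\|\xi\|_{\exp}:=\inf\{u>0:\EE e^{|\xi|/u}\le2\}$. The letter $C$ denotes universal constants, and $C_p,c_p$ denote positive constants depending only on $p$. Their values may change between occurrences.

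Section~\ref{sec:setup} gives the assumptions and the algorithm. Section~\ref{sec:conv} contains the upper bounds, and Section~\ref{sec:lower} the lower bound. The proofs are collected in Appendix~\ref{app}.

\section{Problem Setup}\label{sec:setup}

The following conditions are implied by Assumptions~1 and~2 of \cite{CFS}.

\begin{assumption}[Regularity]\label{a:reg}~
\begin{enumerate}
\item $\EE\|z\|^p<\infty$.
\item $\cX$ is convex and compact with diameter $D_\cX>0$, and $\cZ$ is closed and convex.
\item For each $x\in\cX$, the function $\ell(x,\cdot)$ is continuous and $\sup_{z\in\cZ}|\ell(x,z)|/(1+\|z\|^p)<\infty$.
\item For each $z\in\cZ$, the function $\ell(\cdot,z)$ is convex and $G_\cX$-Lipschitz, with $G_\cX>0$.
\end{enumerate}
\end{assumption}

Set $B:=G_\cX D_\cX$. Since $F$ is $G_\cX$-Lipschitz, every decision satisfies $\Gap(x)\le B$. Subgradients in $x$ are always chosen with norm at most $G_\cX$. For a price $\lambda\ge0$, define
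\[
\phi(x,\lambda,z):=\sup_{z'\in\cZ}\big\{\ell(x,z')+\lambda(\rho-\|z'-z\|^p)\big\},\qquad \Phi(x,\lambda):=\EE[\phi(x,\lambda,z)].
\]
Both functions may take the value $+\infty$.

\begin{lemma}[Dual Structure]\label{lem:dual}
Under Assumption~\ref{a:reg}, the following hold.
\begin{enumerate}
\item $\phi$ and $\Phi$ are convex and lower semicontinuous in $(x,\lambda)$, and $\phi(x,\lambda,z)\le\phi(x',\lambda,z)+G_\cX\|x-x'\|$. The function $\phi(x,\lambda,z)-\lambda\rho$ is nonincreasing in $\lambda$ and at least $\ell(x,z)$.
\item If $\bP$ has a finite $p$-th moment, then $\sup_{\bQ\in\bB^p_\rho(\bP)}\EE_\bQ[\ell(x,z)]=\min_{\lambda\ge0}\EE_\bP[\phi(x,\lambda,z)]<\infty$.
\item For $u>0$, the set $\Lambda_u:=\{\lambda\ge0:\Phi(x^\star,\lambda)\le F^\star+u\}$ is a compact interval $[\lambda_-,\lambda_+]$ with $\Phi(x^\star,\lambda_+)=F^\star+u$. Either $\Phi(x^\star,\lambda_-)=F^\star+u$ as well, or $\phi(\cdot,\lambda,\cdot)\equiv+\infty$ for all $\lambda\in[0,\lambda_-)$.
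\end{enumerate}
\end{lemma}

We fix $\lambda^\star$ with $\Phi(x^\star,\lambda^\star)=F^\star$. The algorithm accesses $\phi$ one observation at a time.

\begin{assumption}[Pointwise Oracle]\label{a:oracle}
Fix $\delta\in(0,B]$. Given $(x,\lambda,z)$, an oracle $\mathcal O$ either reports that $\phi(x,\lambda,z)=\infty$, or returns $z'\in\cZ$ with
\[
\tilde\phi(x,\lambda,z):=\ell(x,z')+\lambda(\rho-\|z'-z\|^p)\ge\phi(x,\lambda,z)-\delta .
\]
\end{assumption}

For the losses with $K$ concave pieces considered in \cite{CFS}, a query consists of $K$ concave maximizations over $\cZ$. Its size does not grow with $t$.

Algorithm~\ref{alg} first calibrates a range and a scale for the price, using blocks of $N$ consecutive observations and the initial decision $x_1$. For a block, let $\hat\Phi(\lambda)$ be the average of $\phi(x_1,\lambda,\hat z_i)$ over the block. An interval $[a',b']\subset[0,\infty)$ is a \emph{bracket} for the block if
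\begin{equation}\label{eq:bracket}
\hat\Phi\le\min\hat\Phi+10B\ \text{ on }[a',b'],\qquad \{\lambda\ge0:\hat\Phi(\lambda)\le\min\hat\Phi+6B\}\subseteq[a'-\delta/\rho,\,b'].
\end{equation}
The sublevel set in \eqref{eq:bracket} is itself a bracket, so finding one is a scalar convex problem. The slack allows it to be solved from the oracle's values (Appendix~\ref{app:range}). Given a range $[a,b]$, we use the envelope, barrier and weights
\begin{gather*}
\Omega(z):=2\max\{\tilde\phi(x_1,a,z),\tilde\phi(x_1,b,z)\}-2\tilde\phi\big(x_1,\tfrac{a+b}2,z\big)+9B,\\
\psi(\lambda):=-\log(\lambda-a)-\log(b-\lambda),\qquad A_t:=t(t+1)/2 .
\end{gather*}

\begin{algorithm}[t]
\small
\caption{\texttt{Online Transport Pricing}}\label{alg}
\begin{algorithmic}
\REQUIRE Initial decision $x_1\in\cX$, horizon $T$, failure probability $\tau\in(0,1)$
\STATE Let $J$ be the smallest odd integer with $J\ge4\log(3/\tau)$. Set $N=\lfloor T/(3J)\rfloor$ and $S=JN$.
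\STATE \textbf{Range:} Find a bracket $[a_j,b_j]$ for each of the first $J$ blocks. Let $a$ and $b$ be the medians of the $a_j$ and the $b_j$.
\STATE \textbf{Scale:} Compute $M_j=(\sum_i\Omega(\hat z_i)^2)^{1/2}$ over each of the next $J$ blocks. Let $M$ be their median and $\mu=M/N$.
\STATE \textbf{Learning:}
\FOR{$t=1,\dots,S$}
\STATE Post the price $\lambda_t=\argmin_{\lambda\in(a,b)}\big\{\lambda\sum_{i<t}i\gamma_i+\mu A_t\psi(\lambda)\big\}$.
\STATE Observe $z_t=\hat z_{2S+t}$, query $z_t'\leftarrow\mathcal O(x_t,\lambda_t,z_t)$, and set $g_t=\rho-\|z_t'-z_t\|^p$.
\STATE Let $\gamma_t$ be the projection of $g_t$ onto $\big[-\frac{Mt/S}{\lambda_t-a},\ \frac{Mt/S}{b-\lambda_t}\big]$.
\STATE Set $x_{t+1}=\Pi_\cX(x_t-\eta_tv_t)$, where $v_t\in\partial_x\ell(x_t,z_t')$ and $\eta_t=D_\cX/(G_\cX\sqrt t)$.
\ENDFOR
\ENSURE $\bar x_T=A_S^{-1}\sum_{t=1}^S t\,x_t$
\end{algorithmic}
\end{algorithm}

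The price has the closed form $\lambda_t=a+2(b-a)/(2+y+\sqrt{4+y^2})$, where $y=(b-a)\sum_{i<t}i\gamma_i/(\mu A_t)$. The oracle, subgradients and brackets are taken to be measurable functions of their inputs. If $N=0$, or if the oracle reports $\infty$ after the range stage, the algorithm returns $x_1$.

Only the range stage stores observations, one block at a time. Unlike the best-response algorithm, Algorithm~\ref{alg} takes $\tau$ as an input. The horizon need not be known: one can restart on consecutive segments of lengths $3J,6J,12J,\dots$ and report the latest output. At any time $T\ge3J$, the latest completed segment has length at least $T/4$.

\section{Convergence Analysis}\label{sec:conv}

Assumptions~\ref{a:reg} and~\ref{a:oracle} are in force in all statements about Algorithm~\ref{alg}. We measure the difficulty of an instance on the interval $\Lambda:=\Lambda_{14B}$ of nearly optimal prices. For $\lambda,\lambda'\in\Lambda$, let
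\[
\zeta_{\lambda,\lambda'}(z):=\phi(x^\star,\lambda,z)-\phi(x^\star,\lambda',z)-\Phi(x^\star,\lambda)+\Phi(x^\star,\lambda'),
\]
and define
\begin{equation}\label{eq:eN}
e_N:=\sup_{\lambda,\lambda'\in\Lambda}\ \EE\bigg|\frac1N\sum_{i=1}^N\zeta_{\lambda,\lambda'}(\hat z_i)\bigg| .
\end{equation}
Since the supremum is outside the expectation, $e_N$ concerns only the estimation of scalar means. Our first lemma shows that the range stage succeeds once $e_N$ is a small multiple of $B$.

\begin{lemma}\label{lem:range}
If $e_N\le B/40$, then with probability at least $1-e^{-J/4}$,
\begin{equation}\label{eq:good}
a<b,\qquad[a,b]\subseteq\Lambda,\qquad\Phi(x^\star,\lambda^\circ)\le F^\star+\delta\ \text{ for some }\lambda^\circ\in[a,b].
\end{equation}
\end{lemma}

The scale $M$ has to balance two errors. The barrier costs about $M/N$, while noise and clipping cost about
\[
V(M):=\EE\big[\min\{\Omega(z)^2/M,\ \Omega(z)\}\big].
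\]
The scale stage controls both without any information about the tails.

\begin{lemma}\label{lem:scale}
Condition on a range satisfying \eqref{eq:good}. With probability at least $1-e^{-J/4}$,
\[
\max\{M/N,\ V(M)\}\le860B/\sqrt N+240\,e_N .
\]
\end{lemma}

The learning stage obeys a deterministic regret bound. It involves $\gamma_t$ only through the one-sided quantity $\theta_t:=\max_{\lambda\in[a,b]}\gamma_t(\lambda-\lambda_t)$, which convexity bounds by $\Omega(z_t)$.

\begin{lemma}\label{lem:regret}
For all $x\in\cX$ and $\lambda\in(a,b)$,
\[
\sum_{t=1}^St\Big(\langle v_t,x_t-x\rangle+\gamma_t(\lambda_t-\lambda)+\mu\psi(\lambda_t)-\mu\psi(\lambda)\Big)\le BS^{3/2}+\frac2\mu\sum_{t=1}^S\theta_t^2 .
\]
\end{lemma}

The optimal price may lie at an endpoint of the range, where the barrier is infinite. Comparing with a fixed nearby price would cost a logarithmic factor. We avoid this by comparing the averaged iterate with its midpoint toward the optimum.

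\begin{proposition}\label{prop:learn}
Condition on the first two stages, and suppose \eqref{eq:good} holds. With probability at least $1-e^{-J/4}$,
\[
\Gap(\bar x_T)\le4B/\sqrt S+7M/N+28V(M)+3\delta .
\]
\end{proposition}

Together, these results give our main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:reg} and~\ref{a:oracle} hold. Fix $p\ge1$, $\rho>0$, $\tau\in(0,1)$ and $T\ge3J$. Then $N\ge T/(36\log(3/\tau))$, and with probability at least $1-\tau$ the output of Algorithm~\ref{alg} satisfies
\[
\Gap(\bar x_T)\le C\left(G_\cX D_\cX\sqrt{\frac{\log(3/\tau)}T}+e_N\right)+3\delta,
\]
where $C$ is a universal constant.
\end{theorem}

We have not optimized $C$. To obtain explicit rates, we bound the fluctuations of $\phi(x^\star,\lambda,\cdot)$ by one function that depends on neither $\lambda$ nor $\rho$. Write $\ell^\star:=\ell(x^\star,\cdot)$.

\begin{proposition}\label{prop:env}
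Let Assumption~\ref{a:reg} hold, and consider either of the following cases.
\begin{enumerate}
\item \textbf{Lipschitz loss, $p\ge1$.} The function $\ell^\star$ is $L$-Lipschitz. Set $\xi(z):=L\|z-\EE z\|$.
\item \textbf{Piecewise concave loss, $p>1$.} We have $\ell^\star=\max_{k\le K}\ell_k^\star$ with concave differentiable pieces, and $H:=\EE\max_k\|\nabla\ell_k^\star(z)\|<\infty$. Set $\xi(z):=H\|z-\EE z\|+|\ell^\star(z)-\EE\ell^\star|$.
\end{enumerate}
Then, for all $\lambda\in\Lambda$ and $z\in\cZ$,
\[
|\phi(x^\star,\lambda,z)-\Phi(x^\star,\lambda)|\le C_p\big(\xi(z)+\EE\xi\big).
\]
In case (i), the function $\phi(x^\star,\lambda,\cdot)$ is $L$-Lipschitz and one can take $C_p=1$.
\end{proposition}

These cases contain the two cases of \cite[Theorem~1]{CFS}, because $H$ is at most the seminorm $(\EE\max_k\|\nabla\ell_k^\star\|^q)^{1/q}$, $q=p/(p-1)$, used there.

\begin{corollary}\label{cor:rate}
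In either case of Proposition~\ref{prop:env}, for any $T\ge1$ and $\tau\in(0,1)$, with probability at least $1-\tau$ the output of Algorithm~\ref{alg} satisfies
\[
\Gap(\bar x_T)\le C\,G_\cX D_\cX\sqrt{\frac{\log(3/\tau)}T}+C_p\inf_{s\in[1,2]}\|\xi\|_s\left(\frac{\log(3/\tau)}T\right)^{1-1/s}+3\delta .
\]
In case (i), the constant $C_p$ is universal.
\end{corollary}

Thus finite variances of $z$ and $\ell^\star(z)$ give the rate $\sqrt{\log(3/\tau)/T}$, provided $\delta$ is of that order.

In case (i), $e_N$ is at most $2L\sup_f\EE|\EE_{\hat\bP_N}f-\EE f|$, where $f$ ranges over $1$-Lipschitz functions. Exchanging the supremum and the expectation gives $2L\,\EE\W_1(\hat\bP_N,\bP^\star)$, the type of quantity that appears in \eqref{eq:old}. The difference can be large. For standard Gaussian data, the Poincar\'e inequality gives $e_N\le2L/\sqrt N$ in every dimension.

The same localization of the price improves the analysis of the best-response algorithm \cite[Algorithm~1]{CFS}. Let $\bar x_T^{\rm br}$ be its averaged decision, with step sizes $D_\cX/(G_\cX\sqrt t)$ and $\delta$-optimal worst-case distributions.

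\begin{theorem}\label{thm:br}
Under Assumption~\ref{a:reg},
\[
\EE\,\Gap(\bar x_T^{\rm br})\le CB\sqrt{\frac nT}+\frac CT\sum_{t=1}^Te_t+\delta .
\]
In either case of Proposition~\ref{prop:env}, with probability at least $1-\tau$,
\[
\Gap(\bar x_T^{\rm br})\le CB\sqrt{\frac nT}+C_p\big(B+\|\xi\|_{\exp}\big)\sqrt{\frac{\log(3/\tau)}T}+\delta .
\]
\end{theorem}

Since $\xi$ grows at most like $\|z\|^p$, the light-tail assumption of \cite{CFS} makes $\|\xi\|_{\exp}$ finite. Theorem~\ref{thm:br} therefore replaces the exponent $\min\{1/m,1/(2p)\}$ in \cite[Corollary~1]{CFS} by $1/2$, for the same algorithm under the same hypotheses, with $\delta=O(1/\sqrt T)$. We do not claim that its factor $\sqrt n$ is sharp.

\section{Lower Bound}\label{sec:lower}

Without robustness, the term $B\sqrt{\log(3/\tau)/T}$ alone bounds the gap of stochastic subgradient descent for every distribution. In the robust problem, the second term of Corollary~\ref{cor:rate} is unavoidable. The reason is that the best decision can depend on whether the adversary has budget left after moving all the mass to a target, and the learner has to estimate the cost of that move.

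\begin{theorem}\label{thm:lower}
Let $p\ge1$, $s\in[\min\{p,2\},2]$ and $G_\cX,D_\cX,L,\sigma>0$. Let $\rho\ge(2\sigma)^p$, $\tau\in(0,1/16]$ and $T\ge\log(3/\tau)$. There are a compact interval $\cZ$, a differentiable loss on $[0,D_\cX]\times\cZ$, and distributions $\bP_0,\bP_1$ on $\cZ$ with the following properties.
\begin{enumerate}
\item The loss is affine and $G_\cX$-Lipschitz in $x$, and concave and $L$-Lipschitz in $z$. Both distributions satisfy $\|z-\EE z\|_s\le\sigma$.
\item For every possibly randomized decision $\hat x$ based on $T$ observations, there is $\bP^\star\in\{\bP_0,\bP_1\}$ under which, with probability at least $2\tau$,
\[
\Gap(\hat x)\ge c_p\min\left\{B,\ L\sigma\left(\frac{\log(3/\tau)}T\right)^{1-1/s}\right\}.
\]
\end{enumerate}
\end{theorem}

These instances satisfy all assumptions of \cite{CFS}. When $L\sigma\ge B$, Corollary~\ref{cor:rate} with small $\delta$ and the trivial bound $\Gap\le B$ match Theorem~\ref{thm:lower} up to a factor depending only on $p$. In this regime, Algorithm~\ref{alg} is minimax optimal jointly in $T$, $\tau$, $L$, $\sigma$ and $B$, even among offline methods. For $\rho<(2\sigma)^p$ the upper bounds still hold, but we do not determine the best dependence on $\rho$.

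\begin{thebibliography}{99}\small
\bibitem{AHR} J.~Abernethy, E.~Hazan and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. \emph{COLT}, 2008.
\bibitem{AIM} W.~Azizian, F.~Iutzeler and J.~Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. arXiv:2305.17076, 2023.
\bibitem{vBE} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.}, 44, 2019.
\bibitem{BMZ} J.~Blanchet, K.~Murthy and F.~Zhang. Optimal transport based distributionally robust optimization: Structural properties and iterative schemes. \emph{Math. Oper. Res.}, 47, 2022.
\bibitem{CFS} G.~Chen, S.~Fattahi and S.~Shafiee. Wasserstein distributionally robust online learning. arXiv:2602.20403, 2026.
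\bibitem{CFSoracle} G.~Chen, S.~Fattahi and S.~Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075, 2026.
\bibitem{Feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{Gao} R.~Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. arXiv:2009.04382, 2020.
\bibitem{LSB} S.~Lacoste-Julien, M.~Schmidt and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{LM} T.~Le and J.~Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981, 2024.
\bibitem{LR} J.~Lee and M.~Raginsky. Minimax statistical learning with Wasserstein distances. \emph{NeurIPS}, 2018.
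\bibitem{Lu} H.~Lu. ``Relative-continuity'' for non-Lipschitz non-smooth convex optimization using stochastic (or deterministic) mirror descent. arXiv:1710.04718, 2017.
\bibitem{MEK} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Program.}, 171, 2018.
\bibitem{NNTJ} A.~Nazin, A.~Nemirovsky, A.~Tsybakov and A.~Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. \emph{Autom. Remote Control}, 80, 2019.
\bibitem{NY} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{SND} A.~Sinha, H.~Namkoong and J.~Duchi. Certifying some distributional robustness with principled adversarial training. \emph{ICLR}, 2018.
\bibitem{Tsy} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
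\bibitem{WS} I.~Wang and B.~Stellato. Fast online distributionally robust optimization via data compression. arXiv:2504.08097, 2025.
\bibitem{Xiao} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR}, 11, 2010.
\bibitem{Yur} V.~Yurinskii. Exponential inequalities for sums of random vectors. \emph{J. Multivariate Anal.}, 6, 1976.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use two elementary facts repeatedly. First, a finite convex function $f$ on $[a,b]$ satisfies
\begin{equation}\label{eq:three}
2f\big(\tfrac{a+b}2\big)-\max\{f(a),f(b)\}\le f(\lambda)\le\max\{f(a),f(b)\}\qquad\text{for all }\lambda\in[a,b].
\end{equation}
The lower bound follows by applying convexity to $\lambda$ and $a+b-\lambda$.

Second, suppose each of $J$ independent blocks is good with probability at least $7/8$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-2J(3/8)^2}\ge1-e^{-J/4}$. In that event, if a statistic lies in a given interval on every good block, so does its median. We call this the \emph{median principle}.

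\subsection{Proof of Lemma~\ref{lem:dual}}

The function $\phi$ is a supremum of continuous functions that are convex in $(x,\lambda)$ and $G_\cX$-Lipschitz in $x$. Each is nonincreasing in $\lambda$ after subtracting $\lambda\rho$, and the choice $z'=z$ gives the lower bound. Together with Fatou's lemma, this proves (i).

Suppose $\phi(x,\lambda,z_0)<\infty$, so that $\ell(x,z')\le c+\lambda\|z'-z_0\|^p$ for some $c$ and all $z'$. For $\lambda'>\lambda$, there is $c'$ such that $\lambda(u+v)^p\le\lambda'u^p+c'v^p$ for all $u,v\ge0$. Hence
\begin{equation}\label{eq:finite}
\phi(x',\lambda',z)\le B+c+\lambda'\rho+c'\|z-z_0\|^p\qquad\text{for all }x'\in\cX,\ z\in\cZ .
\end{equation}
By the growth condition, this applies for all large $\lambda$. Thus $\lambda\mapsto\EE_\bP[\phi(x,\lambda,z)]$ is proper, lower semicontinuous and coercive, and it attains its minimum. The equality in (ii) is \cite[Theorem~1]{BM}. That theorem holds on Polish spaces, for upper semicontinuous $\bP$-integrable losses and nonnegative lower semicontinuous costs that vanish exactly on the diagonal.

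The same properties make $\Lambda_u$ a compact interval. If $\Phi(x^\star,\cdot)<F^\star+u$ at an endpoint, convexity forces $\Phi(x^\star,\cdot)=\infty$ at all prices beyond it. By (i), this is impossible at $\lambda_+$. At $\lambda_-$, it implies through \eqref{eq:finite} that $\phi\equiv\infty$ at all smaller prices. \qed

\subsection{Proof of Lemma~\ref{lem:range}}\label{app:range}

We first justify that the oracle's values suffice to find a bracket. By Lemma~\ref{lem:dual}(i), rounding a price up to the grid $\{0,\delta/\rho,2\delta/\rho,\dots\}$ raises $\hat\Phi$ by at most $\delta$. The oracle gives values $\tilde\Phi\in[\hat\Phi-\delta,\hat\Phi]$, so their minimum $\tilde m$ over the grid is within $\delta$ of $\min\hat\Phi$. Let $a',b'$ be the extreme grid points with $\tilde\Phi\le\tilde m+8B$. Since $\delta\le B$, they satisfy both parts of \eqref{eq:bracket}. The bound $\phi\ge\lambda\rho+\ell$ leaves only finitely many grid points to consider.

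The sublevel set in \eqref{eq:bracket} has length at least $6B/\rho$, again by Lemma~\ref{lem:dual}(i). Hence $a_j<b_j$ for every block, and so $a<b$.

Fix a block. Let $f(\lambda):=\Phi(x^\star,\lambda)-F^\star$, and let $\hat f(\lambda)$ be the block average of $\phi(x^\star,\lambda,\hat z_i)-\phi(x^\star,\lambda^\star,\hat z_i)$. Almost surely, $\hat f$ is convex, $\hat f(\lambda^\star)=0$, and
\begin{equation}\label{eq:transfer}
\hat\Phi(\lambda)-\hat\Phi(\lambda^\star)\ge\hat f(\lambda)-2B\qquad\text{for all }\lambda\ge0 .
\end{equation}
Call the block good if $|\hat f-f|\le B$ at five points: the endpoints of $\Lambda$, the endpoints of $\Lambda_B$, and the midpoint of $\Lambda_B$. By Markov's inequality, this has probability at least $1-5e_N/B\ge7/8$.

Consider a good block. By Lemma~\ref{lem:dual}(iii), at each endpoint of $\Lambda$ either $\hat f\ge13B$, or $\hat f=\infty$ beyond that endpoint. Convexity and $\hat f(\lambda^\star)=0$ then give $\hat f\ge13B$ outside $\Lambda$. By \eqref{eq:transfer}, $\hat\Phi\ge\min\hat\Phi+11B$ there, and so $[a_j,b_j]\subseteq\Lambda$.

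The same argument gives $\hat f\ge0$ outside $\Lambda_B$. Inside $\Lambda_B$, inequality \eqref{eq:three} gives $\hat f\ge2(-B)-2B=-4B$. By \eqref{eq:transfer}, $\hat\Phi(\lambda^\star)\le\min\hat\Phi+6B$, and so $a_j-\delta/\rho\le\lambda^\star\le b_j$.

By the median principle, with probability at least $1-e^{-J/4}$ we have $\min\Lambda\le a\le\lambda^\star+\delta/\rho$ and $\lambda^\star\le b\le\max\Lambda$. Then $\lambda^\circ:=\max\{a,\lambda^\star\}$ satisfies \eqref{eq:good} by Lemma~\ref{lem:dual}(i). \qed

\subsection{Proof of Lemma~\ref{lem:scale}}

We begin with a helper lemma on the oscillation of $\phi$.

\begin{lemma}\label{lem:osc}
For $[a,b]\subseteq\Lambda$ with midpoint $c$, let $\kappa(z):=\max\{\phi(x^\star,a,z),\phi(x^\star,b,z)\}-\phi(x^\star,c,z)$. For almost every $z$, the function $\phi(\cdot,\cdot,z)$ is finite on $\cX\times[a,b]$, its oscillation there is at most $2\kappa(z)+2B$, and
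\begin{equation}\label{eq:kappa}
0\le\kappa(z)\le14B+|\zeta_{a,c}(z)|+|\zeta_{b,c}(z)| .
\end{equation}
Moreover, $\frac1N\EE\big(\sum_{i=1}^N\kappa(\hat z_i)^2\big)^{1/2}\le14B/\sqrt N+6e_N$ for every $N\ge1$.
\end{lemma}

\begin{proof}
Since $\Phi(x^\star,a)$ and $\Phi(x^\star,b)$ are finite, so are the corresponding integrands for almost every $z$. Finiteness on $\cX\times[a,b]$ and the oscillation bound follow from Lemma~\ref{lem:dual}(i) and \eqref{eq:three}. Convexity gives $\kappa\ge0$. The upper bound in \eqref{eq:kappa} holds because $\Phi(x^\star,\cdot)$ varies by at most $14B$ on $\Lambda$.

Let $\zeta$ be $\zeta_{a,c}$ or $\zeta_{b,c}$, and let $\varepsilon_i$ be independent random signs. Khintchine's inequality and symmetrization for centered variables give
\[
\EE\Big(\sum_i\zeta(\hat z_i)^2\Big)^{1/2}\le\sqrt2\,\EE\Big|\sum_i\varepsilon_i\zeta(\hat z_i)\Big|\le2\sqrt2\,\EE\Big|\sum_i\zeta(\hat z_i)\Big|\le3Ne_N .
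\]
The last claim follows from \eqref{eq:kappa} and the triangle inequality in $\RR^N$.
\end{proof}

The difference $\tilde\phi(x_1,\lambda,z)-\phi(x^\star,\lambda,z)$ lies in $[-2B,B]$. Therefore, almost surely,
\begin{equation}\label{eq:Omega}
2\kappa(z)+3B\le\Omega(z)\le2\kappa(z)+15B .
\end{equation}
By Lemma~\ref{lem:osc}, $\bar\mu:=\EE M_j/N\le43B/\sqrt N+12e_N$.

Let $\Omega_1,\dots,\Omega_N$ be the envelope values in block $j$, and let $\Omega_0$ be an independent copy. By exchangeability,
\[
\EE V(M_j)=\EE\frac{\Omega_0^2}{\max\{M_j,\Omega_0\}}\le\sqrt2\,\EE\frac{\Omega_0^2}{(\Omega_0^2+\dots+\Omega_{N-1}^2)^{1/2}}=\frac{\sqrt2}N\,\EE\Big(\sum_{i=0}^{N-1}\Omega_i^2\Big)^{1/2}=\sqrt2\,\bar\mu .
\]
By Markov's inequality, $M_j/N+V(M_j)\le20\bar\mu$ with probability at least $1-(1+\sqrt2)/20\ge7/8$. Since $V$ is nonincreasing, the set $\{u>0:\max\{u/N,V(u)\}\le20\bar\mu\}$ is an interval. The median principle finishes the proof. \qed

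\subsection{Proof of Lemma~\ref{lem:regret}}

\paragraph{Step 1 (the decision):}
Nonexpansiveness of the projection gives
\[
\langle v_t,x_t-x\rangle\le\frac{\|x_t-x\|^2-\|x_{t+1}-x\|^2}{2\eta_t}+\frac{\eta_tG_\cX^2}2 .
\]
Multiply by $t$ and sum. Since $t/\eta_t$ is increasing,
\[
\sum_{t=1}^St\langle v_t,x_t-x\rangle\le\frac{SD_\cX^2}{2\eta_S}+\frac B2\sum_{t=1}^S\sqrt t\le BS^{3/2}.
\]

\paragraph{Step 2 (the price):}
Let $\chi(u):=u-\log(1+u)\ge0$ for $u>-1$. The Bregman divergence of $\psi$ is
\[
D_\psi(\lambda,\lambda_t)=\chi\Big(\frac{\lambda-\lambda_t}{\lambda_t-a}\Big)+\chi\Big(\frac{\lambda_t-\lambda}{b-\lambda_t}\Big).
\]
We have $\gamma_t(\lambda_t-\lambda)=\theta_tu$, where $u$ is the first argument of $\chi$ above if $\gamma_t<0$ and the second otherwise. Clipping ensures $\theta_t\le Mt/S=\mu t/J$. Since $J\ge5$, the number $y:=t\theta_t/(\mu A_t)$ lies in $[0,1/2]$. For such $y$,
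\[
\sup_{u>-1}\{yu-\chi(u)\}=-y-\log(1-y)\le y^2 .
\]
Consequently,
\begin{equation}\label{eq:stab}
t\gamma_t(\lambda_t-\lambda)-\mu A_tD_\psi(\lambda,\lambda_t)\le\mu A_ty^2\le2\theta_t^2/\mu .
\end{equation}
Let $\cL_t(\lambda):=\sum_{i\le t}i(\gamma_i\lambda+\mu\psi(\lambda))$, with $\cL_0=0$. The function $\cL_{t-1}+t\mu\psi$ is a linear function plus $\mu A_t\psi$, and it is minimized at $\lambda_t$. Hence, by \eqref{eq:stab},
\begin{align*}
\cL_t(\lambda)&=\cL_{t-1}(\lambda_t)+t\mu\psi(\lambda_t)+\mu A_tD_\psi(\lambda,\lambda_t)+t\gamma_t\lambda\\
&\ge\inf\cL_{t-1}+t\big(\gamma_t\lambda_t+\mu\psi(\lambda_t)\big)-2\theta_t^2/\mu .
\end{align*}
Induction gives $\cL_S(\lambda)\ge\sum_tt(\gamma_t\lambda_t+\mu\psi(\lambda_t))-\frac2\mu\sum_t\theta_t^2$. Combining this with Step~1 proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:learn}}

Write $V:=V(M)$, $\Omega_t:=\Omega(z_t)$ and $\omega_t:=\min\{\Omega_t,M\}$. Let $\EE_t$ denote expectation given everything observed before $z_t$. By \eqref{eq:Omega}, both $\Omega_t$ and $M$ are at least $3B$, so $\omega_t\ge B$. The definition of $V$ gives $\EE_t\omega_t^2\le MV$.

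Let $(x_\mu,\lambda_\mu)$ minimize $\Psi:=\Phi+\mu\psi$ over $\cX\times(a,b)$. A minimizer exists because $\Phi$ is finite, lower semicontinuous and bounded below there, while $\psi$ diverges at the endpoints. It does not depend on $z_1,\dots,z_S$.

\paragraph{Step 1 (linearization and clipping):}
Using $z_t'$ as a candidate in the definition of $\phi(x,\lambda,z_t)$ gives
\begin{equation}\label{eq:sub}
\phi(x,\lambda,z_t)\ge\phi(x_t,\lambda_t,z_t)-\delta+\langle v_t,x-x_t\rangle+g_t(\lambda-\lambda_t).
\end{equation}
By Lemma~\ref{lem:osc} and \eqref{eq:Omega}, the oscillation of $\phi(\cdot,\cdot,z_t)$ on $\cX\times[a,b]$ is at most $\Omega_t-\delta$. Taking $x=x_t$ in \eqref{eq:sub} therefore gives $\max_{\lambda\in[a,b]}g_t(\lambda-\lambda_t)\le\Omega_t$. It follows that $\theta_t\le\omega_t$, and that $\gamma_t=g_t$ on the event $E_t:=\{\Omega_t\le Mt/S\}$.

Define
\[
R_t:=\phi(x_t,\lambda_t,z_t)-\phi(x_\mu,\lambda_\mu,z_t),\qquad Z_t:=R_t\one_{E_t}-2\omega_t\one_{E_t^c}.
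\]
Then $|R_t|\le\Omega_t$, $|Z_t|\le2\omega_t$, and
\begin{equation}\label{eq:Z}
Z_t\le\langle v_t,x_t-x_\mu\rangle+\gamma_t(\lambda_t-\lambda_\mu)+\delta .
\end{equation}
On $E_t$, this is \eqref{eq:sub}. On $E_t^c$, the right-hand side is at least $-B-\theta_t\ge-2\omega_t$.

On $E_t^c$ we also have $t\le S\min\{1,\Omega_t/M\}$. Hence
\begin{equation}\label{eq:bias}
t\,\EE_t[R_t-Z_t]\le3\,\EE_t[t\,\Omega_t\one_{E_t^c}]\le3SV .
\end{equation}

\paragraph{Step 2 (concentration):}
Let $Y_t:=tZ_t-2\omega_t^2/\mu$ and $\beta:=3SM$. Since $2/\mu=2N/M\le S/M$, we have
\[
|Y_t|\le3S\omega_t\le\beta,\qquad\EE_tY_t^2\le9S^2MV=3\beta SV,
\]
and, by \eqref{eq:bias},
\begin{equation}\label{eq:mean}
\EE_tY_t\ge t\big(\Phi(x_t,\lambda_t)-\Phi(x_\mu,\lambda_\mu)\big)-4SV .
\end{equation}
The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\EE_t\exp\big((\EE_tY_t-Y_t-3SV)/\beta\big)\le1$. Multiplying over $t$ and applying Markov's inequality shows that, with probability at least $1-e^{-J/4}$,
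\begin{equation}\label{eq:mart}
\sum_t\EE_tY_t\le\sum_tY_t+3S^2V+\beta J/4\le\sum_tY_t+3S^2V+S^2\mu .
\end{equation}
By \eqref{eq:Z}, Lemma~\ref{lem:regret} and $\theta_t\le\omega_t$,
\begin{equation}\label{eq:sumY}
\sum_tY_t\le BS^{3/2}+A_S\delta-\mu\sum_tt\big(\psi(\lambda_t)-\psi(\lambda_\mu)\big).
\end{equation}
Combining \eqref{eq:mean}--\eqref{eq:sumY} yields
\[
\sum_tt\big(\Psi(x_t,\lambda_t)-\min\Psi\big)\le BS^{3/2}+A_S\delta+7S^2V+S^2\mu .
\]
Let $\bar\lambda:=A_S^{-1}\sum_tt\lambda_t$. By convexity and $A_S\ge S^2/2$,
\begin{equation}\label{eq:Psi}
\Psi(\bar x_T,\bar\lambda)-\min\Psi\le\varepsilon:=2B/\sqrt S+\delta+14V+2\mu .
\end{equation}

\paragraph{Step 3 (removing the barrier):}
Let $(x',\lambda')$ be the midpoint of $(\bar x_T,\bar\lambda)$ and $(x^\star,\lambda^\circ)$. The distance from $\lambda'$ to either endpoint of $[a,b]$ is at least half that of $\bar\lambda$, so $\psi(\lambda')\le\psi(\bar\lambda)+\log4$. Since $\min\Psi\le\Psi(x',\lambda')$, inequality \eqref{eq:Psi} and convexity give
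\[
\Phi(\bar x_T,\bar\lambda)\le\tfrac12\Phi(\bar x_T,\bar\lambda)+\tfrac12(F^\star+\delta)+\mu\log4+\varepsilon .
\]
Finally, $F(\bar x_T)\le\Phi(\bar x_T,\bar\lambda)$ by Lemma~\ref{lem:dual}(ii). Thus $\Gap(\bar x_T)\le\delta+3\mu+2\varepsilon$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We have $J\le4\log(3/\tau)+2\le6\log(3/\tau)$ and $N\ge T/(6J)$, which gives the bound on $N$. If $e_N>B/40$, then $\Gap(\bar x_T)\le B\le40e_N$. Otherwise, the conclusions of Lemma~\ref{lem:range}, Lemma~\ref{lem:scale} and Proposition~\ref{prop:learn} hold together with probability at least $1-3e^{-J/4}\ge1-\tau$. On this event,
\[
\Gap(\bar x_T)\le4B/\sqrt N+35\big(860B/\sqrt N+240e_N\big)+3\delta .
\]
Substituting the lower bound on $N$ into $B/\sqrt N$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:env}}

Fix $\lambda\in\Lambda$, and write $h(z):=\sup_{z'\in\cZ}\{\ell^\star(z')-\lambda\|z'-z\|^p\}$. We must bound $|h(z)-\EE h|$.

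\paragraph{Case (i):}
Given $z_1,z_2,z'\in\cZ$, choose $z''$ on the segment from $z_2$ to $z'$ with $\|z''-z_2\|=\min\{\|z'-z_1\|,\|z'-z_2\|\}$. Then $z''\in\cZ$ and $\|z''-z'\|\le\|z_1-z_2\|$. Hence
\[
h(z_2)\ge\ell^\star(z'')-\lambda\|z''-z_2\|^p\ge\ell^\star(z')-\lambda\|z'-z_1\|^p-L\|z_1-z_2\| .
\]
Take the supremum over $z'$. Since $h$ is finite somewhere, it is finite everywhere and $L$-Lipschitz. This gives $|h(z)-\EE h|\le\xi(z)+\EE\xi$.

\paragraph{Case (ii):}
If $\lambda=0$, then $h$ is constant, so assume $\lambda>0$. By Markov's inequality, some $z_0\in\cZ$ satisfies both $\xi(z_0)\le3\EE\xi$ and $\max_k\|\nabla\ell_k^\star(z_0)\|\le L_0:=3H$. Concavity of the pieces gives
\begin{equation}\label{eq:calm}
\ell^\star(z')\le\ell^\star(z_0)+L_0\|z'-z_0\|\qquad\text{for all }z'\in\cZ .
\end{equation}
Let $d:=\|z-z_0\|$ and $R:=(L_0/\lambda)^{1/(p-1)}$, so that $\lambda R^p=L_0R$.

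Suppose first that $d\ge R$. Since $L_0u-\lambda u^p\le L_0R$ for all $u\ge0$, inequality \eqref{eq:calm} gives
\[
\ell^\star(y)\le h(y)\le\ell^\star(z_0)+L_0\|y-z_0\|+L_0R\qquad\text{for all }y\in\cZ .
\]
Applying this at $z$ and $z_0$ yields $|h(z)-h(z_0)|\le2L_0d+|\ell^\star(z)-\ell^\star(z_0)|$.

Suppose next that $d<R$. Choose $u_p\ge1$ such that $(u-1)^p\ge u+1$ for all $u\ge u_p$. If $\|z'-z_0\|=uR$ with $u\ge u_p$, then for $y\in\{z,z_0\}$,
\[
\ell^\star(z')-\lambda\|z'-y\|^p\le\ell^\star(z_0)+L_0R\big(u-(u-1)^p\big)\le\ell^\star(z_0)-L_0R\le\ell^\star(z_0)-\lambda\|z_0-y\|^p .
\]
Thus both suprema may be restricted to $\|z'-z_0\|\le u_pR$. On this set,
\[
\lambda\big|\|z'-z\|^p-\|z'-z_0\|^p\big|\le\lambda p\big((u_p+1)R\big)^{p-1}d=p(u_p+1)^{p-1}L_0d,
\]
and the same bound holds for $|h(z)-h(z_0)|$.

In both situations, $|h(z)-h(z_0)|\le C_p(\xi(z)+\xi(z_0))\le C_p(\xi(z)+3\EE\xi)$. Integrating bounds $|\EE h-h(z_0)|$, and the triangle inequality gives the claim. \qed

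\subsection{Proof of Corollary~\ref{cor:rate}}

If $T<3J$, then $\log(3/\tau)/T\ge1/18$, and $\Gap\le B$ suffices. Otherwise, we use the inequality $\EE|\sum_iX_i|^s\le2\sum_i\EE|X_i|^s$, valid for independent centered variables and $s\in[1,2]$ \cite{vBE}. Proposition~\ref{prop:env} gives $\|\zeta_{\lambda,\lambda'}\|_s\le4C_p\|\xi\|_s$. Hence $e_N\le8C_p\|\xi\|_sN^{1/s-1}$ for every $s\in[1,2]$. Substitute this into Theorem~\ref{thm:main} and use the lower bound on $N$. \qed

\subsection{Proof of Theorem~\ref{thm:br}}

In this proof, $x_t$ denotes the best-response iterates, and $\hat F_t$ is the objective \eqref{eq:dro} with center $\hat\bP_t$. The algorithm uses $\bQ_t\in\bB_\rho^p(\hat\bP_t)$ with $\EE_{\bQ_t}\ell(x_t,z)\ge\hat F_t(x_t)-\delta$. The functions $\EE_{\bQ_t}\ell(\cdot,z)$ are convex and $G_\cX$-Lipschitz, so its average regret on them is at most $3B/(2\sqrt T)$; see \cite[Lemma~3]{CFS}. Therefore
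\begin{equation}\label{eq:brregret}
\frac1T\sum_{t=1}^T\big(\hat F_t(x_t)-\hat F_t(x^\star)\big)\le\frac{3B}{2\sqrt T}+\delta .
\end{equation}
Define
\[
r_{x,\lambda}(z):=\phi(x,\lambda,z)-\phi(x^\star,\lambda^\star,z),\qquad U_t:=\sup_{(x,\lambda)\in\cX\times\Lambda}\big|\EE_{\hat\bP_t}r_{x,\lambda}-\EE r_{x,\lambda}\big| .
\]
Let $o(z):=2\kappa(z)+2B$, with $\kappa$ from Lemma~\ref{lem:osc} for the interval $\Lambda$. For almost every $z$, the map $(x,\lambda)\mapsto r_{x,\lambda}(z)$ is bounded in absolute value by $o(z)$ on $\cX\times\Lambda$. It is also continuous there, because it is Lipschitz in $x$, and a finite lower semicontinuous convex function on a compact interval is continuous.

\paragraph{Step 1 (localization):}
We claim that
\begin{equation}\label{eq:loc}
\Gap(x)\le\hat F_t(x)-\hat F_t(x^\star)+\min\{U_t,2B\}\qquad\text{for all }x\in\cX .
\end{equation}
If $U_t\ge2B$, this follows from the Lipschitz continuity of $F$ and $\hat F_t$. Suppose $U_t<2B$. By Lemma~\ref{lem:dual}(ii), $\hat F_t(x)-\hat F_t(x^\star)\ge\inf_{\lambda\ge0}\EE_{\hat\bP_t}r_{x,\lambda}$. For $\lambda\in\Lambda$, we have $\EE_{\hat\bP_t}r_{x,\lambda}\ge\Gap(x)-U_t$. For $\lambda\notin\Lambda$, Lemma~\ref{lem:dual}(iii) and convexity give $\EE_{\hat\bP_t}r_{x^\star,\lambda}\ge12B$, as in Appendix~\ref{app:range}. Then $\EE_{\hat\bP_t}r_{x,\lambda}\ge11B\ge\Gap(x)$. This proves \eqref{eq:loc}. With \eqref{eq:brregret} and convexity of $F$, we obtain
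\begin{equation}\label{eq:brgap}
\Gap(\bar x_T^{\rm br})\le\frac{3B}{2\sqrt T}+\delta+\frac1T\sum_{t=1}^T\min\{U_t,2B\}.
\end{equation}

\paragraph{Step 2 (chaining):}
Condition on the sample, and let $|\cdot|_t$ be the norm of $L^2(\hat\bP_t)$. For fixed $x$, let $w_i(\lambda)$ be the total variation of $\phi(x,\cdot,\hat z_i)$ on $[\min\Lambda,\lambda]$. By convexity, $w_i\le2o(\hat z_i)$. The function $w:=\frac1t\sum_{i\le t}o(\hat z_i)w_i$ is nondecreasing, takes values in $[0,2|o|_t^2]$, and satisfies
\[
|r_{x,\lambda}-r_{x,\lambda'}|_t^2\le|w(\lambda)-w(\lambda')| .
\]
Hence $\{r_{x,\lambda}:\lambda\in\Lambda\}$ has a $u$-net of size at most $1+2|o|_t^2/u^2$.

The set $\cX$ has a $(u/G_\cX)$-net of size at most $(3B/u)^n$ for $u<B$, and of size one for $u\ge B$. The product of the two sizes bounds the $2u$-covering number of the whole class. This class contains $0$ and has radius at most $|o|_t$. Symmetrization and Dudley's inequality \cite[Chapter~8]{Ver} give
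\begin{align}
\EE U_t&\le\frac C{\sqrt t}\,\EE\left[\int_0^B\sqrt{n\log(3B/u)}\,du+\int_0^{|o|_t}\sqrt{\log(1+2|o|_t^2/u^2)}\,du\right]\notag\\
&\le\frac C{\sqrt t}\big(B\sqrt n+\EE|o|_t\big).\label{eq:dudley}
\end{align}
Lemma~\ref{lem:osc} gives $\EE|o|_t/\sqrt t\le30B/\sqrt t+12e_t$. The first claim now follows from \eqref{eq:brgap} and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

\paragraph{Step 3 (concentration):}
Let $\nu:=B+\|\xi\|_{\exp}$, which we may assume finite. By \eqref{eq:kappa} and Proposition~\ref{prop:env}, $\|o\|_{\exp}\le C_p\nu$. In particular, \eqref{eq:dudley} gives $\EE U_t\le(CB\sqrt n+C_p\nu)/\sqrt t$.

We use Yurinskii's martingale argument \cite{Yur}. The variable $tU_t$ is the supremum norm of a sum of independent functions, the $i$-th of which has norm at most $o(\hat z_i)+\EE o$. By the triangle inequality, its $i$-th Doob martingale difference is bounded in absolute value by $o(\hat z_i)+3\EE o$. These differences are conditionally subexponential with norm at most $C_p\nu$. Bernstein's inequality therefore gives, for $u>0$,
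\[
\Pr(U_t>\EE U_t+u)\le\exp\big(-c_pt\min\{u^2/\nu^2,\ u/\nu\}\big).
\]
The variable $W_t:=(\min\{U_t,2B\}-\EE U_t)_+$ is at most $2\nu$, so $\Pr(W_t>u)\le\exp(-c_ptu^2/\nu^2)$ for all $u>0$. Its sub-Gaussian norm is thus at most $C_p\nu/\sqrt t$. By the triangle inequality, the sub-Gaussian norm of $\frac1T\sum_tW_t$ is at most $C_p\nu/\sqrt T$. Inserting $\min\{U_t,2B\}\le\EE U_t+W_t$ into \eqref{eq:brgap} proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1 (the distributions):}
Let $r:=\rho^{1/p}\ge2\sigma$ and $\epsilon:=\min\{\frac12,\frac{\log(1/(8\tau))}{2T}\}$. The hypotheses give $\epsilon\ge\log(3/\tau)/(CT)$. Set $\pi:=1/2$ if $s=2$, and $\pi:=\epsilon$ otherwise. Define
\[
\Delta:=\sqrt{\pi\epsilon}\le\pi,\qquad A:=\tfrac12\sigma\pi^{-1/s}.
\]
In both cases, $\Delta A=\frac12\sigma\epsilon^{1-1/s}$. Also $\pi^{1/p}A\le\sigma\le r/2$, where we use $s\ge p$ when $s<2$.

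Choose $d>0$ with $(1-\pi)d^p+\pi(d+A)^p=\rho$. Minkowski's inequality gives $r\le d+\pi^{1/p}A$, so $d\ge r/2$. Let $\bP_0$ put mass $\pi$ at $-(d+A)$ and the rest at $-d$. Define $\bP_1$ in the same way, with $\pi-\Delta$ in place of $\pi$. Under both, $\|z-\EE z\|_s\le2\|z+d\|_s\le\sigma$.

We have $\EE_{\bP_0}|z|^p=\rho$ and $\EE_{\bP_1}|z|^p\le\rho-\Delta A(d+A)^{p-1}$. By concavity of $u\mapsto u^{1/p}$,
\begin{equation}\label{eq:spare}
\big(\EE_{\bP_1}|z|^p\big)^{1/p}\le r-w_0,\qquad w_0:=\frac{\Delta A(d+A)^{p-1}}{p\,r^{p-1}} .
\end{equation}

\paragraph{Step 2 (the loss):}
Let $\alpha:=(d/(d+A))^{p-1}\le1$, $w:=\min\{w_0,B/(\alpha L)\}$ and $\Gamma:=\alpha Lw$. Since $d\ge r/2$,
\begin{equation}\label{eq:Gamma}
B\ge\Gamma\ge\min\Big\{B,\ \frac{L\sigma\epsilon^{1-1/s}}{p\,2^p}\Big\}.
\end{equation}
Take $\cZ=[-d-A,w]$ and
\[
\ell(x,z):=L\min\{z,0\}+\frac x{D_\cX}\Big(\alpha L\min\{z_+,w\}-\frac\Gamma2\Big),\qquad z_+:=\max\{z,0\}.
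\]
As a function of $z\in\RR$, it has the successive slopes $L$, $\alpha Lx/D_\cX$ and $0$, so it is concave and $L$-Lipschitz. It is affine in $x$, with slope at most $\Gamma/(2D_\cX)\le G_\cX$ in absolute value.

Under $\bP_1$, inequality \eqref{eq:spare} places the Dirac measure at $w$ in the ball. Since $w$ maximizes $\ell(x,\cdot)$, we get $F(x)=\Gamma x/(2D_\cX)$.

Under $\bP_0$, the Dirac measure at $0$ is in the ball, so $F(x)\ge\ell(x,0)$. Take $\lambda=L/(p(d+A)^{p-1})$. For the two atoms $z$, the derivative of $z'\mapsto\lambda|z'-z|^p$ at $0$ is $L$ or $\alpha L$. Both values lie in the superdifferential $[\alpha Lx/D_\cX,L]$ of $\ell(x,\cdot)$ at $0$. Hence $z'=0$ attains the supremum in $\phi(x,\lambda,z)$, and $\Phi(x,\lambda)=\ell(x,0)$. It follows that $F(x)=-\Gamma x/(2D_\cX)$.

Consequently, $\Gap(x)\ge\Gamma/4$ under $\bP_0$ if $x\le D_\cX/2$, and under $\bP_1$ if $x>D_\cX/2$.

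To make the loss differentiable, convolve it in $z$ with a smooth probability density supported on $[-\Gamma/(16L),\Gamma/(16L)]$. This preserves the properties in (i) and changes the loss by at most $\Gamma/16$. The two gap bounds then hold with $\Gamma/8$.

\paragraph{Step 3 (testing):}
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\bP_1\|\bP_0)\le\Delta^2/(\pi(1-\pi))\le2\epsilon$. By the Bretagnolle--Huber inequality \cite[Chapter~2]{Tsy}, the two error probabilities of any test based on $T$ observations sum to at least $\frac12e^{-T\,\mathrm{KL}(\bP_1\|\bP_0)}$. Therefore
\[
\Pr\nolimits_{\bP_0}(\hat x\le D_\cX/2)+\Pr\nolimits_{\bP_1}(\hat x>D_\cX/2)\ge\tfrac12e^{-2T\epsilon}\ge4\tau .
\]
Under one of the two distributions, $\Gap(\hat x)\ge\Gamma/8$ with probability at least $2\tau$. The theorem follows from \eqref{eq:Gamma}. \qed

\end{document}
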